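# On the Number of Function Evaluations for Convex Classes of Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proposed solving strongly monotone complementarity problems from values of the mapping alone. We ask how many values are needed without monotonicity. Let the mapping belong to a known convex class of Lipschitz mappings on a compact convex subset of $R^n$, and suppose that no member has more than $k$ well separated approximate solutions, at a tolerance polynomial in $\varepsilon$. We show that $O(kn^2\log(1/\varepsilon))$ evaluations give a point with residual at most $\varepsilon$. The Lipschitz constant and the diameter enter only inside the logarithm, and arithmetic is not counted. For $n\ge7$ and small $\varepsilon$, some such classes require this many evaluations from every deterministic method. We also show that a compact set of Jacobians admits a uniform derivative-free descent direction exactly when its convex hull consists of P-matrices. For every such set the upper bound applies with $k=1$.

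**Key Words.** Nonlinear complementarity problem, implicit Lagrangian, derivative-free method, evaluation complexity, P-matrix.

## 1 Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem asks for a point $x$ with

$$[\mathrm{NCP}]\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

Mangasarian and Solodov [1] recast it as the minimization of the implicit Lagrangian $M_\alpha(x)=\psi_\alpha(x,F(x))$, where $\alpha>1$ and

$$\psi_\alpha(x,y)=x^Ty+\frac1{2\alpha}\Big(\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big).$$

Yamashita and Fukushima [2] proved that a stationary point of $M_\alpha$ is a solution if the Jacobian there is positive definite. For strongly monotone $F$ they also proposed a descent method whose direction depends only on $x$ and $F(x)$. The first result was later extended to P-matrix Jacobians [3]. The second led to further derivative-free methods [4, 5, 6], whose convergence theory rests on monotonicity. Some assumption is unavoidable, since general Lipschitz problems need exponentially many evaluations [7]. Our question is which assumptions make a small number of function values sufficient.

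We work with the variational inequality over a nonempty compact convex set $K\subset R^n$. Let $\Pi_K$ be the Euclidean projection, and put

$$r(x,y)=x-\Pi_K(x-y),\qquad r_F(x)=r(x,F(x)).$$

A point $x\in K$ is a *solution* if $r_F(x)=0$, and an *$\varepsilon$-solution* if $\|r_F(x)\|\le\varepsilon$. For $K=[0,R]^n$, a solution with all $x_i<R$ solves NCP.

A *method* for a class $\mathcal F$ of mappings is a deterministic rule that knows $K$ and $\mathcal F$, evaluates an unknown $F\in\mathcal F$ at adaptively chosen points, and returns a point. Its cost is the number of evaluations. The class is *convex* if it is closed under pointwise convex combinations.

**Definition 1.1** A class has *multiplicity at most $k$ at scale $(\delta,\rho)$* if no member has $k+1$ $\delta$-solutions whose mutual distances all exceed $\rho$.

We prove three results.

- For a convex class of $L$-Lipschitz mappings with this property, where $L\ge1$ and $K$ has diameter $D$, a $(2\delta+2L\rho)$-solution can be found with $O(kn^2\log(2+LD/\delta))$ evaluations (Theorem 2.1).
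- For the worst such class, with $n\ge7$ and at high accuracy, this order is optimal simultaneously in $k$, $n$ and the accuracy (Theorem 3.1).
- A compact set of Jacobians admits uniform derivative-free descent if and only if its convex hull consists of P-matrices (Theorem 4.1). NCP can then be solved with a number of evaluations that is only logarithmic in the condition number.

Earlier bounds polynomial in $n$ and $\log(1/\varepsilon)$ use a specific geometry. Cutting plane methods treat convex and monotone problems [8, 9], and problems satisfying the Minty condition [10]. Chen, Li and Yannakakis [11] obtained such a bound for $\ell_\infty$-contractions. The closest work is that of Haslebacher, Lill, Schnider and Weber [12], who proved a bound quadratic in $n$ for $\ell_p$-contractions by means of a centerpoint theorem for $\ell_p$-halfspaces. Rusciano [13] used centerpoints similarly in geodesically convex optimization. For even $p$ there are also algorithms with polynomial running time [14]. The $\ell_p$-contractions with a given constant form one convex class with $k=1$. Theorem 2.1 assumes no contraction or monotonicity property, and no uniqueness.

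We borrow several ideas. Discarding a fixed fraction of the remaining hypotheses is the halving principle of learning theory [15]. The fraction $1/(n+1)$ arises as in Rado's centerpoint theorem [16] and Greenberg's theorem on majority rules [17], and Brouwer's theorem is used to select evaluation points in [11, 12]. The lower bound combines a resisting oracle of the type in [8] with a hidden path of the type in [7].

## 2 Main Results

Throughout this section $K$ has diameter at most $D$, and $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_Q$. Each $\mathcal F_i$ is a convex class of $L$-Lipschitz mappings $K\to R^n$, with $L\ge1$, and has multiplicity at most $k\ge1$ at scale $(\delta,\rho)$, with $\delta,\rho>0$. Set

$$\varepsilon=2\delta+2L\rho,\qquad \omega=\delta/(5L).$$

Since $\Pi_K$ and $I-\Pi_K$ are nonexpansive,

$$\|r(x,y)-r(x',y')\|\le\|x-x'\|+\|y-y'\|.\tag{1}$$

The method begins by evaluating $F$ at any point $x^{\rm in}\in K$. A member of $\mathcal F$ is *consistent* if it agrees with all evaluations made so far. Consistent members take values in the ball of radius $LD$ about $F(x^{\rm in})$. Choose an $\omega$-net $X\subset K$ of $K$ and an $L\omega$-net $X'$ of this ball. By the usual volume estimate we may assume

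$$|X|\,|X'|\le N:=(1+10LD/\delta)^{2n}.$$

A *mark* is a pair $(z,w)\in X\times X'$ with $\|r(z,w)\|\le4L\omega$. A mapping $G$ *fits* the mark if $\|G(z)-w\|\le L\omega$. Inequality (1) gives two facts.

(i) If $G$ fits $(z,w)$, then $z$ is a $\delta$-solution for $G$.

(ii) If $G$ is consistent, $z\in X$ and $\|r_G(z)\|\le3L\omega$, then $G$ fits some mark $(z,w)$.

A *pattern* is a pair $(i,S)$, where $1\le i\le Q$ and $S$ is a possibly empty set of marks whose first components are pairwise more than $\rho$ apart. Let $\mathcal C(i,S)$ be the set of consistent members of $\mathcal F_i$ that fit every mark in $S$. This set is convex.

The pattern is *alive* if $\mathcal C(i,S)\ne\emptyset$, in which case $|S|\le k$ by (i). An alive pattern $(i,S)$ is *maximal* if no $(i,S')$ with $S'\supsetneq S$ is alive. Give $(i,S)$ the weight $(2k)^{|S|}$, and let $\Phi$ be the total weight of the alive patterns.

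Maximal patterns are useful because averaging within them cannot create a new solution far from the marked ones. The weights are chosen so that these patterns dominate.

**Lemma 2.1** *At all times $1\le\Phi\le QN^ke^{2k}$, and the maximal patterns have total weight at least $\Phi/2$.*

**Proof.** If $F\in\mathcal F_i$, then $(i,\emptyset)$ is alive, so $\Phi\ge1$. Also

$$\Phi\le Q\sum_{j=0}^k\frac{N^j}{j!}(2k)^j\le QN^ke^{2k}.$$

Deleting marks from an alive pattern leaves it alive. Hence each alive pattern that is not maximal can be assigned to an alive pattern obtained by adding one mark. A pattern receives at most $k$ others in this way, each having $1/(2k)$ times its weight. The non-maximal alive patterns therefore weigh at most $\Phi/2$. □

Say that $(i,S)$ *survives* $(x,y)$ if some $G\in\mathcal C(i,S)$ has $G(x)=y$.

**Lemma 2.2** *At all times there is a point $x\in K$ with the following property. For every $y$ with $\|r(x,y)\|>\varepsilon$, the maximal patterns that do not survive $(x,y)$ carry at least the fraction $1/(n+1)$ of the weight of all maximal patterns.*

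**Proof.** Suppose not. Then for each $x\in K$ there is a vector $y(x)$ with $\|r(x,y(x))\|>\varepsilon$ for which this fraction is less than $1/(n+1)$.

Take a locally finite triangulation of $R^n$ by simplices of diameter at most $\omega$. Give each vertex $v$ the value $y(\Pi_K(v))$, and interpolate linearly to obtain a continuous mapping $Y$. Brouwer's theorem, applied to $x\mapsto\Pi_K(x-Y(x))$, gives $\bar x\in K$ with

$$r(\bar x,Y(\bar x))=0.$$

Write $\bar x=\sum_{j=0}^n\lambda_jv^j$ in a simplex containing it, and put $x^j=\Pi_K(v^j)$. Then $\|x^j-\bar x\|\le\omega$ and $Y(\bar x)=\sum_j\lambda_jy(x^j)$.

The $n+1$ fractions belonging to $x^0,\dots,x^n$ sum to less than one. So some maximal pattern $(i,S)$ survives every $(x^j,y(x^j))$. Choose $G_j\in\mathcal C(i,S)$ with $G_j(x^j)=y(x^j)$, and let

$$\bar G=\sum_j\lambda_jG_j\in\mathcal C(i,S).$$

Take $z\in X$ with $\|z-\bar x\|\le\omega$. Then $\|z-x^j\|\le2\omega$ for every $j$, so $\|\bar G(z)-Y(\bar x)\|\le2L\omega$. By (1), $\|r_{\bar G}(z)\|\le3L\omega$. By (ii), $\bar G$ fits a mark $(z,w)$.

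Since $(i,S)$ is maximal, $S$ must contain a mark $(z',w')$ with $\|z-z'\|\le\rho$. The mapping $G_0$ fits that mark. Hence (i) and (1) yield

$$\|r(x^0,y(x^0))\|=\|r_{G_0}(x^0)\|\le\delta+2L(\rho+2\omega)\le\varepsilon .$$

This contradicts the choice of $y(x^0)$. □

**Theorem 2.1** *Under the assumptions of this section, there is a method that finds a $(2\delta+2L\rho)$-solution for every $F\in\mathcal F$ with at most*

$$2+2(n+1)\Big(\ln Q+2k+2kn\ln(1+10LD/\delta)\Big)$$

*evaluations.*

**Proof.** After the first evaluation, repeatedly evaluate $F$ at a point given by Lemma 2.2, and stop if that point is an $\varepsilon$-solution. By Lemmas 2.1 and 2.2, each such evaluation that does not stop the method multiplies $\Phi$ by at most $1-1/(2n+2)$. By Lemma 2.1, this can happen at most $(2n+2)\ln(QN^ke^{2k})$ times. □

The theorem says nothing about the work needed to locate the point in Lemma 2.2, which may be very large. Under an error bound, the hypothesis can be stated in terms of exact solutions.

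**Corollary 2.1** *Let $\mathcal F$ be a convex class of $L$-Lipschitz mappings on $K$, and let $L,\kappa\ge1$. Suppose that each $F\in\mathcal F$ has at most $k$ solutions, and that every $x\in K$ is within $\kappa\|r_F(x)\|$ of one of them. Then, for every $\varepsilon>0$, an $\varepsilon$-solution can be found with $O(kn^2\log(2+L^2\kappa D/\varepsilon))$ evaluations.*

**Proof.** Among $k+1$ $\delta$-solutions, two are within $\kappa\delta$ of the same solution. Apply Theorem 2.1 with $\delta=\varepsilon/(6L\kappa)$ and $\rho=2\kappa\delta$. □

Theorem 2.1 can also be applied to the convex hull of an arbitrary family of $L$-Lipschitz mappings. If the family needs more evaluations than the stated bound with $Q=1$, then some convex combination of its members has more than $k$ separated $\delta$-solutions.

## 3 Lower bound

We now show that none of the factors $k$, $n^2$ and $\log(1/\varepsilon)$ can be reduced.

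**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $n\ge7$ and $k\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $n$ and $k$. Then there is a convex class of $1$-Lipschitz mappings on $[0,1]^n$, of multiplicity at most $k$ at scale $(\varepsilon^2,\varepsilon/4)$, for which every deterministic method needs at least $c\,kn^2\ln(1/\varepsilon)$ evaluations in the worst case to find an $\varepsilon$-solution.*

For such a class and $\varepsilon\le1/n$, Theorem 2.1 gives a matching upper bound.

Put $m=\lfloor(n-1)/3\rfloor\ge2$, $q=\lfloor m/2\rfloor$ and $Y=[-1,1]^m$. We use $3m+1$ coordinates. Any remaining ones range over $[0,1]$ with $F_i(x)=x_i$, which affects none of the estimates. In this section $C$ denotes positive constants depending only on $n$.

The first lemma hides one of at most $4^m$ letters from about $m^2/2$ evaluations.

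**Lemma 3.1** *There are points $p_1,\dots,p_E\in Y$, with $2\le E\le4^m$, and constants $0<\eta\le s\le1\le C_0$, all depending only on $m$, with the following properties. Let $\mathcal G_j$ be the set of mappings $G:Y\to R^m$ that are bounded by $C_0$, $C_0$-Lipschitz and strongly monotone with modulus $\eta$, and that satisfy*

$$G(y)^T(y-p_j)\ge\eta\|y-p_j\|\quad\text{whenever }\|y-p_j\|\ge s.\tag{2}$$

(a) *The closed balls of radius $2s$ about the $p_j$ are disjoint, and $y\mapsto y-p_j$ belongs to $\mathcal G_j$.*

(b) *Any $qm$ adaptively chosen points of $Y$ can be answered in such a way that the answers are values of a single $G\in\mathcal G_j$, for some $j$ such that $p_j$ is not among the chosen points.*

**Proof.** Take $q$ complete binary trees of depth $m$. We attach a point and an open ball about it to each vertex, level by level. The roots receive the unit ball. On each later level, choose the points in the balls of their parents so that any $2q$ of them are affinely independent. This is possible since $2q\le m$.

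For a set $A$ of between $2$ and $2q$ vertices on this level, let $\lambda^A_a$, $a\in A$, be the barycentric coordinates of the orthogonal projection onto the affine hull of their points. Choose the new balls inside those of the parents, so small that $\lambda^A_a\le1/(4q)$ on the ball of every other vertex of $A$.

At any $y$, some $\lambda^A_a(y)$ is at least $1/(2q)$. There are finitely many of these functions, so the following holds for some $\gamma\in(0,1]$.

(∗) For every such $A$ and every $y$, there are $a\in A$ and a $1$-Lipschitz affine function $g$ such that $g(y)\ge\gamma$ and $g\le0$ on the balls of $A\setminus\{a\}$.

Let $p_1,\dots,p_E$ be the points of the $E=q2^m$ leaves. Choose $s\le1$ so that the balls in (a) are disjoint, and put

$$\beta=\gamma/(8\sqrt m),\qquad b=\beta^{qm+1},\qquad\eta=\min\{s,\,b/(4\sqrt m)\}.$$

A tilde will denote convolution with a fixed smooth probability density supported in the ball of radius $\sigma=\min\{\gamma/4,\,bs/8\}$ about the origin.

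Start with $A$ equal to the $2q$ children of the roots. At the $i$-th chosen point $y^i$, obtain $a$ and $g_i$ from (∗), delete $a$ from $A$, and answer

$$\nabla\tilde f_i(y^i)+\eta y^i,\qquad\text{where } f_i=\max_{i'\le i}\beta^{i'}g_{i'}.$$

When $q$ vertices remain and they are not leaves, replace them by their children. After $qm$ points, choose a remaining leaf $j$. Then $g_i(p_j)\le0<g_i(y^i)$ for all $i$, so $p_j\ne y^i$. Define

$$f(y)=\max\{f_{qm}(y),\,b\|y-p_j\|\},\qquad G(y)=\nabla\tilde f(y)+\eta y.$$

Within distance $\gamma/2$ of $y^i$ we have $\beta^ig_i\ge\beta^i\gamma/2$, while all later pieces of $f$ are at most $4\sqrt m\,\beta^{i+1}=\beta^i\gamma/2$. So $f=f_i$ there, and $G(y^i)$ is the answer that was given.

The function $f$ is convex and $1$-Lipschitz. Hence $G$ is strongly monotone with modulus $\eta$, and its size and Lipschitz constant are bounded in terms of $m$. Since $f(p_j)=0$,

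$$\nabla\tilde f(y)^T(y-p_j)\ge\tilde f(y)-\tilde f(p_j)\ge b\|y-p_j\|-2\sigma .$$

Together with $\|\eta y\|\le b/4$, this gives (2). Finally, $y-p_j$ belongs to $\mathcal G_j$ if $C_0\ge2\sqrt m$, because $\eta\le s$. □

Next we string such letters along a path, in a way that keeps the number of solutions small even for averages.

**Words and cells.** Let $T$ be a large integer and $U=[-1/2,1/2]^m$. Choose distinct $b_1,\dots,b_E\in\{-3,-1,1,3\}^m$. Choose a Lipschitz mapping $\phi:Y\to[-3,3]^m$ that equals $b_j$ within distance $2s$ of $p_j$.

For a word $\nu=j_1\cdots j_t$ over $\{1,\dots,E\}$, with $0\le t\le T$, put

$$c(\nu)=\sum_{i=1}^t10^{-i}b_{j_i},\qquad d_\nu(u)=10^t\|u-c(\nu)\|_\infty .$$

The *cell* of $\nu$ is $\{u:d_\nu(u)<1\}$. Words of length $t\ge1$ have disjoint cells, since the vectors $10^tc(\nu)$ are distinct and have odd integer coordinates.

Define two cutoffs, piecewise linear in $d_\nu$:

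- $\chi_\nu$ falls from $1$ at $d_\nu=1/2$ to $0$ at $d_\nu=3/5$;
- $\hat\chi_\nu$ falls from $1$ at $d_\nu=3/5$ to $0$ at $d_\nu=1$.

Thus $\hat\chi_\nu=1$ wherever $\chi_\nu>0$. On the cell of $\nu j$ we have $d_\nu\le0.4$, so cells are nested and $\chi_{\nu j}\le\chi_\nu$. For the empty word both cutoffs equal $1$ on $U$.

**Segments.** A segment is specified by a *key* $\xi$, which is a word of length $T$ or $0$, a *content* $j_1\cdots j_T$, and mappings $G_t\in\mathcal G_{j_t}$. It consists of two functions $W$ and $\Lambda$ of $(h,v,u,y)\in[0,4T]\times U\times U\times Y$. They are affine in $h$ between consecutive integers. At integer $h$,

$$W=\chi_\xi(v)\chi_\mu(u),\qquad\Lambda=\hat\chi_\xi(v)\hat\chi_{\mu'}(u)\,\big(v-c(\xi),\ u-a,\ g\big),$$

with the following entries, where $\nu=j_1\cdots j_t$ and $\nu^+=\nu j_{t+1}$.

| row $h$ | $\mu$ | $\mu'$ | $a$ | $g$ |
|---|---|---|---|---|
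| $4t$ | $\nu$ | $\nu$ | $c(\nu)$ | $y$ |
| $4t+1$ | $\nu$ | $\nu$ | $c(\nu)+10^{-t-1}\phi(y)$ | $G_{t+1}(y)$ |
| $4t+2$ | $\nu^+$ | $\nu$ | $c(\nu)+10^{-t-1}\phi(y)$ | $G_{t+1}(y)$ |
| $4t+3$ | $\nu^+$ | $\nu^+$ | $c(\nu^+)$ | $G_{t+1}(y)$ |

The function $W$ is nonincreasing in $h$. The word $\mu'$ of each row after the first is the word $\mu$ of the preceding row. Row $0$ depends only on the key, and row $4T$ is symmetric in key and content.

**Instances.** Let $l=\lceil k/2\rceil$. An instance is specified by words $\xi_1,\dots,\xi_l$ of length $T$, with a mapping from $\mathcal G_j$ for each occurrence of a letter $j$. Let $\xi_0$ be the empty word. Call the two copies of $U$ registers $0$ and $1$, and always use register $i\bmod2$ for $\xi_i$.

Join the following segments, written as (key, content), along an interval $[0,H]$:

$$(\xi_0,\xi_1),\ (\xi_1,\xi_2),\ (\xi_2,\xi_1)^-,\ (\xi_2,\xi_3),\ (\xi_3,\xi_2)^-,\ \dots,\ (\xi_{l-1},\xi_l).$$

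A minus sign means that the segment is traversed from row $4T$ to row $0$. Adjacent segments agree where they meet, and there are at most $k$ segments.

Put $\tau=\eta/(8C_0)$. Let $\theta$ be the continuous function on $[0,H]$ that is affine on each segment and has the following values:

- $\tau$ at $0$, and $0$ at $H$;
- $2\tau/3$ at the junctions that are row $0$ of some segment;
- $\tau/3$ at the other junctions.

In every segment, $\theta$ decreases by at least $\tau/3$ from row $0$ to row $4T$. The instance is the mapping

$$F=(1-\theta-W,\ \Lambda)\qquad\text{on }[0,H]\times U\times U\times Y.$$

Its Lipschitz constant is at most $C10^T$. Put $B=100^T$.

**Lemma 3.2** *Let $T$ be sufficiently large in terms of $n$, and let $0<\delta\le1/B$.*

(a) *For a convex combination of instances, any two $\delta$-solutions in the same segment are at most $B\delta$ apart.*

(b) *For a single instance, register $l\bmod2$ of every $\delta$-solution lies in the cell of $\xi_l$.*

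**Proof.** Write $W$ and $\Lambda$ also for the averaged functions. We have $0\le W\le1$, and $W=1$ for $h\le1$. Also $0\le\theta(h)\le H-h$. Hence $h-F_1\in[0,H]$, and the first component of the residual equals $F_1$. For large $T$ we have $\delta\le\tau$, so every $\delta$-solution $x$ satisfies

$$|1-\theta-W(x)|\le\delta,\qquad W(x)\ge1-2\tau.\tag{3}$$

Fix a segment containing a $\delta$-solution, and use its own coordinates $(h,v,u,y)$, with $h\in[0,4T]$.

*Step 1: removing the cutoffs.* Let $\lambda(\xi,\nu)$ be the total coefficient of the instances whose key in this segment is $\xi$ and whose content begins with $\nu$. Call $(\xi,\nu)$ *heavy* if $\lambda(\xi,\nu)\ge1-2\tau$. Since $1-2\tau>1/2$, the heavy pairs have a common key $\xi$, and their words are the prefixes $\nu_0,\dots,\nu_{t^*}$ of one word. Put $\lambda_t=\lambda(\xi,\nu_t)$, which is nonincreasing in $t$.

Let $t^-(h)$ and $t^+(h)$ be the lengths of $\mu$ in rows $\lfloor h\rfloor$ and $\lceil h\rceil$. In any row, at most one pair contributes to $W$ at a given $(v,u)$. At a $\delta$-solution $x$, (3) gives $W(\lfloor h\rfloor,v,u)\ge1-2\tau$. So heavy pairs exist, and

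$$t^-(h)\le t^*,\qquad W(x)\le\lambda_{t^-(h)},\qquad\chi_\xi(v)>0,\qquad\chi_{\nu_t}(u)>0\ \text{ for }t\le t^-(h).\tag{4}$$

In rows $\lfloor h\rfloor$ and $\lceil h\rceil$, the word $\mu'$ has length at most $t^-(h)$. By (4), the cutoff factor in $\Lambda$ is therefore $1$ for the heavy pair and $0$ for all others.

Define $\Lambda^*$ for $0\le h\le\min\{4t^*+2,4T\}$ by keeping, in each row, only the instances whose key and word $\mu'$ form a heavy pair, and omitting their cutoffs. Then $\Lambda=\Lambda^*$ at every $\delta$-solution, and

$$\Lambda^*=\big(A(h)(v-c(\xi)),\ A(h)(u-a(h,y)),\ \Gamma(h,y)\big).$$

Here $1/2\le A\le1$, and $a(h,y)$ is a convex combination of the entries $a$ of the two adjacent rows, taken for the heavy words. The mappings $a$ and $\Gamma$ are $C$-Lipschitz, and $\Gamma(h,\cdot)$ is strongly monotone with modulus $\eta/2$.

*Step 2: the coordinate $h$ nearly determines the others.* Since $c(\xi)$ and $a(h,y)$ lie in $U$, the projection is inactive in the two registers. So a $\delta$-solution satisfies

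$$\|v-c(\xi)\|\le2\delta,\qquad\|u-a(h,y)\|\le2\delta.\tag{5}$$

The point $\hat y=\Pi_Y(y-\Gamma(h,y))$ is within $\delta$ of $y$, and the projection inequality gives

$$\Gamma(h,\hat y)^T(\hat y-z)\le C\delta\|\hat y-z\|\qquad(z\in Y).\tag{6}$$

Let $x,x'$ be $\delta$-solutions with $h\le h'$. Add (6) for $x$ with $z=\hat y'$ to (6) for $x'$ with $z=\hat y$. Strong monotonicity and (5) then give

$$\|x-x'\|\le C(\delta+h'-h).\tag{7}$$

On an interval $[4t+1,4t+2]$ the mapping $\Lambda^*$ does not depend on $h$. If $h$ and $h'$ both lie in such an interval, the same argument gives

$$\|(v,u)-(v',u')\|\le C\delta.\tag{8}$$

*Step 3: a lower bound for $W$.* We claim that a $\delta$-solution satisfies

$$W(x)\ge\lambda_{t^+(h)}\qquad\text{if }t^+(h)\le t^*.\tag{9}$$

Put $t=t^+(h)$, so that $4t-3<h\le4t+1$. It suffices to show that

$$\|a(h,y)-c(\nu_t)\|_\infty\le0.3\cdot10^{-t}.$$

Indeed, $2\delta\le0.2\cdot10^{-T}$, so (5) then gives $\chi_\xi(v)=\chi_{\nu_t}(u)=1$, and hence $W(x)\ge W(\lceil h\rceil,v,u)=\lambda_t$.

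For $h\ge4t-1$ the required bound is read from the table. For $h<4t-1$, let $j$ be the last letter of $\nu_t$. Then $\Gamma(h,\cdot)$ is a nonnegative combination of the mappings $G_t$ with total coefficient at most $1$, and members of $\mathcal G_j$ have total coefficient at least $1-2\tau$. If $\|\hat y-p_j\|\ge s$, then (2) gives

$$\Gamma(h,\hat y)^T(\hat y-p_j)\ge(\eta/2-2\tau C_0)\|\hat y-p_j\|=(\eta/4)\|\hat y-p_j\|.$$

For large $T$ this contradicts (6). Hence $\|y-p_j\|\le s+\delta\le2s$, so $\phi(y)=b_j$ and $a(h,y)=c(\nu_t)$. This proves (9).

*Step 4: conclusion.* Let $x,x'$ be $\delta$-solutions with $h\le h'$. If $t^+(h)\le t^-(h')$, then (4) and (9) give $W(x)\ge W(x')$. Otherwise $t^-(h)\le t^-(h')<t^+(h)$, which forces $h$ and $h'$ into one interval $(4t+1,4t+2)$. Then (8) gives

$$W(x)\ge W(h',v,u)\ge W(x')-C10^T\delta.$$

In both cases (3) yields $\theta(h)-\theta(h')\le C10^T\delta$. Since $\theta$ decreases at rate at least $\tau/(12T)$, we get $h'-h\le CT10^T\delta$. Now (7) proves (a) for large $T$.

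For a single instance, $t^*=T$ and all $\lambda_t=1$. By (9) and (3), a $\delta$-solution has $\theta\le\delta$. For large $T$ it therefore lies in the last segment, with $h>4T-1$. Then $t^-(h)=T$, and (4) proves (b). □

**Lemma 3.3** *Let $T$ be sufficiently large in terms of $n$ and $k$, and put $R=l\lfloor T/2\rfloor\lfloor qm/2\rfloor$. For every deterministic method making $R$ evaluations, there is an instance on which no evaluation point has register $l\bmod2$ in the cell of $\xi_l$.*

**Proof.** We fix $\xi_1,\dots,\xi_l$ in order while answering the method. When starting $\xi_i$, choose its first $\lceil T/2\rceil$ letters so that no earlier evaluation point has register $i\bmod2$ in the cell of this prefix. This is possible because the cells are disjoint and $E^{\lceil T/2\rceil}>R$. Use the mappings $y-p_j$ for these letters.

Each remaining letter is fixed after a round of $\lfloor qm/2\rfloor$ evaluations, with a fresh application of Lemma 3.1(b). Let $\nu$ be the current prefix. For each evaluation point, submit its component $y$. If its register $i\bmod2$ lies in the cell of some $\nu j'$, submit $p_{j'}$ as well. At the end of the round, add arbitrary submissions to reach $qm$, and take the letter $j$ and the mapping $G$ supplied by the lemma. By induction, no point evaluated so far has register $i\bmod2$ in the cell of $\nu j$.

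It remains to see that the value of the final instance is known when each evaluation is requested. At a point of this round, the cutoffs of $\nu j$ and its extensions vanish, and so do those of the complete words $\xi_{i+1},\dots,\xi_l$. Thus $W$ and $\Lambda$ vanish there in every segment whose key is one of $\xi_i,\dots,\xi_l$. In the other segments, the remaining terms involve only data already fixed and the value $G(y)$, which Lemma 3.1(b) provides at once. □

**Proof of Theorem 3.1.** Take $T=\lfloor\ln(1/\varepsilon)/(3\ln100)\rfloor$, so that $\varepsilon\le B^{-3}$. Rescale the coordinates so that the box becomes $[0,1]^n$, and divide all instances by $B$. The original side lengths lie between $1$ and $H\le4kT$. So for small $\varepsilon$ the new mappings are $1$-Lipschitz, and distances have not increased. Let $\mathcal F$ be their convex hull.

On a box, the $i$-th component of the residual has absolute value equal to the smaller of $|F_i|$ and the distance to the face toward which $-F_i$ points. Hence the original residual is at most $B$ times the new one.

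By Lemma 3.2(a), two $\varepsilon^2$-solutions of a member of $\mathcal F$ that lie in the same segment are at most $B^2\varepsilon^2\le\varepsilon/4$ apart. There are at most $k$ segments, so $\mathcal F$ has the stated multiplicity.

An $\varepsilon$-solution of a rescaled instance corresponds to a $(1/B)$-solution of the original one. Count the output of a method as one more evaluation. Lemmas 3.2(b) and 3.3 then show that at least $R$ evaluations are needed. Finally, $R\ge c\,kn^2\ln(1/\varepsilon)$ for an absolute constant $c>0$. □

## 4 Descent method

We return to NCP and show that convexity is already implicit in derivative-free descent.

For a nonempty compact set $\mathcal J$ of $n\times n$ matrices, let $\mathcal L(\mathcal J)$ be the class of Lipschitz mappings $F:R^n\to R^n$ with $\nabla F(x)\in\mathcal J$ almost everywhere. This class is convex if $\mathcal J$ is. By mollification and the mean value formula, its members satisfy

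$$F(x)-F(x')=J(x-x')\quad\text{for some }J\in\operatorname{conv}\mathcal J.\tag{10}$$

Say that $\mathcal J$ admits *uniform derivative-free descent* for a $C^1$ function $\psi(x,y)$ if there are a mapping $d(x,y)$ and a constant $c>0$ such that

$$c\|r\|^2\le\psi\le\|r\|^2/c,\qquad\|d\|\le\|r\|/c,\qquad(\nabla_x\psi+J^T\nabla_y\psi)^Td\le-c\|r\|^2\tag{11}$$

for all $x,y\in R^n$ and $J\in\mathcal J$, where $r=\min\{x,y\}$. The last condition says that $d(x,F(x))$ is a direction of sufficient descent for $\psi(x,F(x))$, whichever matrix in $\mathcal J$ the Jacobian may be. Estimates of this kind underlie the linear convergence results in [5, 6].

Recall that a P-matrix has positive principal minors, and a $\mathrm P_0$-matrix has nonnegative ones.

**Theorem 4.1** *For a nonempty compact set $\mathcal J$ and $\alpha>1$, the following are equivalent.*

(a) *Every matrix in $\operatorname{conv}\mathcal J$ is a P-matrix.*

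(b) *$\mathcal J$ admits uniform derivative-free descent for $\psi_\alpha$.*

(c) *$\mathcal J$ admits uniform derivative-free descent for some $\psi$.*

**Proof.** Assume (a). The first condition in (11) is known for $\psi_\alpha$ [18]. Put $a=\nabla_x\psi_\alpha$ and $b=\nabla_y\psi_\alpha$. According to the signs of $x_i-\alpha y_i$ and $y_i-\alpha x_i$, the pair $(a_i,b_i)$ is one of

$$(\alpha x_i-y_i,\ \alpha y_i-x_i),\quad\big((\alpha-\alpha^{-1})r_i,\ 0\big),\quad\big(0,\ (\alpha-\alpha^{-1})r_i\big),\quad(y_i-x_i/\alpha,\ x_i-y_i/\alpha).$$

In each case $a_ib_i\ge0$, as observed in [2], and $\|(a_i,b_i)\|\ge(1-1/\alpha)|r_i|$. Since $\psi_\alpha$ is nonnegative and has a Lipschitz gradient, $\|(a,b)\|^2$ is at most a constant times $\psi_\alpha$. So $\|(a,b)\|$ is comparable to $\|r\|$.

Suppose that $a+J^Tb=0$, where $J$ is a P-matrix and all $a_ib_i\ge0$. Then $b_i(J^Tb)_i\le0$ for all $i$. The P-matrix $J^T$ reverses the sign of no nonzero vector, so $b=0$ and $a=0$. By compactness and homogeneity there is therefore $\sigma>0$ such that

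$$\|a+J^Tb\|\ge\sigma\|(a,b)\|$$

for all such pairs $(a,b)$ and all $J\in\operatorname{conv}\mathcal J$.

Let $-d$ be the element of least norm in the compact convex set $\{a+J^Tb:J\in\operatorname{conv}\mathcal J\}$. Then $\|d\|$ is comparable to $\|r\|$, and $(a+J^Tb)^Td\le-\|d\|^2$ for all these $J$. This proves (b), and (b) implies (c).

Assume (c). Condition (11) extends by linearity to every $J\in\operatorname{conv}\mathcal J$. Fix such a $J$. For $q\in R^n$, let $S(q)$ be the solution set of NCP for $F(x)=Jx+q$, and put $f(x)=\psi(x,Jx+q)^{1/2}$.

By (11), $\|\nabla f\|\ge c^{5/2}/2$ wherever $f>0$. Ekeland's variational principle then shows that $S(q)\ne\emptyset$ and

$$\operatorname{dist}(x,S(q))\le C\|\min\{x,Jx+q\}\|,$$

with $C$ independent of $x$ and $q$. In particular, $\operatorname{dist}(x,S(q))\le C\|q-q'\|$ for all $x\in S(q')$. Murthy, Parthasarathy and Sabatini [19] proved that a matrix whose solution sets are all nonempty and have this Lipschitz property is a P-matrix. This gives (a). □

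Under (a), it follows from (10) that the iteration $x\leftarrow x+t\,d(x,F(x))$, with a small fixed $t>0$, reduces $M_\alpha$ geometrically for every $F\in\mathcal L(\mathcal J)$. The guaranteed rate deteriorates as $\sigma\to0$. Theorem 2.1 shows that the same information suffices with only a logarithmic dependence on the conditioning.

Let $\Delta$ range over diagonal matrices with entries in $[0,1]$. Expanding by rows gives

$$\det(I-\Delta+\Delta J)=\sum_{S\subset\{1,\dots,n\}}\ \prod_{i\in S}\Delta_{ii}\prod_{i\notin S}(1-\Delta_{ii})\,\det J_{SS}.\tag{12}$$

So for a compact convex set $\mathcal J$ of P-matrices the number

$$\kappa(\mathcal J)=\max_{J\in\mathcal J,\ \Delta}\|(I-\Delta+\Delta J)^{-1}\|\ \ge1$$

is finite. For a single matrix it is the error bound constant of Chen and Xiang [20].

**Corollary 4.1** *Let $\mathcal J_1,\dots,\mathcal J_Q$ be known compact convex sets of P-matrices of norm at most $L$, where $L\ge1$, and let $\kappa(\mathcal J_i)\le\kappa$ for all $i$. Suppose that $F\in\mathcal L(\mathcal J_i)$ for some unknown $i$. Then NCP has a unique solution, and a point within distance $\varepsilon$ of it can be found with*

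$$O\Big(n^2\log\big(nL\kappa\,(2+\|F(0)\|/\varepsilon)\big)+n\log Q\Big)$$

*evaluations.*

**Proof.** For any box $K$, including $R^n_+$, we have $\Pi_K(p)-\Pi_K(p')=\Delta(p-p')$ for some $\Delta$. With (10), this gives $r_F(x)-r_F(x')=(I-\Delta+\Delta J)(x-x')$. Hence

$$\|x-x'\|\le\kappa\|r_F(x)-r_F(x')\|.\tag{13}$$

For $K=R^n_+$, the image of $r_F:R^n\to R^n$ is closed by (13) and open by invariance of domain. So NCP has a unique solution $x^*$, and $\|x^*\|\le\kappa\|F(0)\|$.

The point $x^*$ is also the solution on $K=[0,\kappa\|F(0)\|]^n$. By (13), each $\mathcal L(\mathcal J_i)$ has multiplicity at most one on this box at scale $(\delta,2\kappa\delta)$. Theorem 2.1 gives a $6L\kappa\delta$-solution, which is within $6L\kappa^2\delta$ of $x^*$. Take $\delta=\varepsilon/(6L\kappa^2)$. □

If only a small residual is required, the condition number can be removed.

**Corollary 4.2** *Let $K$ be a box of diameter $D$, with $0<D<\infty$. Let $\mathcal J$ be a known compact convex set of $\mathrm P_0$-matrices of norm at most $L$, where $L\ge1$. For every $F\in\mathcal L(\mathcal J)$, an $\varepsilon$-solution can be found with $O(n^3\log(2L+D/\varepsilon))$ evaluations.*

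**Proof.** Fix $x^0\in K$ and put $t=\min\{1,\varepsilon/(2D)\}$. Adding $t(x-x^0)$ to $F$ changes the residual by at most $\varepsilon/2$. All principal minors of $J+tI$ are at least $t^n$, so (12) gives

$$\kappa(\mathcal J+tI)\le\kappa:=(L+2)^{n-1}t^{-n}.$$

By (13), Theorem 2.1 applies to $\mathcal L(\mathcal J+tI)$ with $k=1$, $\delta=\varepsilon/(12(L+1)\kappa)$ and $\rho=2\kappa\delta$. It gives an $(\varepsilon/2)$-solution of the modified problem within the stated number of evaluations. □

As an example, prescribe weak signs and zeros for the entries of the Jacobian so that every term of every principal minor is nonnegative. Such patterns describe systems with only negative feedback, and each defines a convex cone of $\mathrm P_0$-matrices. One of these cones contains $J=I+4P$, where $P$ is a cyclic permutation matrix of order three. This matrix has the eigenvalues $-1\pm2\sqrt3\,i$. So $F(x)=Jx$ is not monotone, and $x-tF(x)$ is not nonexpansive for any $t>0$ in any norm. Corollary 4.2 nevertheless covers all $L$-Lipschitz mappings with a given sign pattern of this kind.

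## 5 Conclusion

For a known convex class of Lipschitz problems on a compact convex set, the number $k$ of separated approximate solutions bounds the number of function values needed. At high accuracy, the worst such classes have deterministic complexity of exact order $kn^2\log(1/\varepsilon)$. The case $k=1$ includes every compact set of Jacobians that admits uniform derivative-free descent.

The method of Section 2 is economical in evaluations only, and it needs the class to be known up to a finite list. It does not cover all P-functions at once, since they do not form a convex class. We do not know whether a bound polynomial in $n$ and $\log(L\kappa/\varepsilon)$ is possible when nothing is known about the convex set of P-matrices except $L$ and $\kappa$.
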